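\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
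\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$\medskip}

\title[Cyclic Douglas--Rachford in Every Order]{Sharp Least Squares Bounds for the Cyclic Douglas--Rachford Method in Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We determine how well the limit of the cyclic Douglas--Rachford method, or of cyclic projections, solves an inconsistent problem with $N$ convex sets. Its least squares value is within the factor $\csc^2(\pi/N)$ of the optimum, and this is sharp. Choosing the order of the sets improves the guarantee asymptotically by a factor of exactly four: there are sets on which all $(N-1)!$ orders lose a factor $(1+o(1))N^2/(4\pi^2)$. We also treat under-relaxation, and show that the existence of a limit has no variational characterisation, which answers a question of Borwein and Tam.
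\end{abstract}

\maketitle

\section{Preliminaries and Notation}

Let $N\geq3$, and let $C_1,\dots,C_N$ be nonempty closed convex subsets of a real Hilbert space $\H$, with nearest point projections $P_1,\dots,P_N$. The sets need not have a common point. The usual measure of the failure of $x\in\H$ to be one is
\begin{equation}\label{eq:F}
 F(x):=\sum_{i=1}^N d(x,C_i)^2,\qquad\text{and we put}\quad F_*:=\inf_{x\in\H}F(x).
\end{equation}

Borwein and Tam \cite{BT15} showed that their cyclic Douglas--Rachford method either tends to infinity or approaches a limit cycle, as the method of cyclic projections does. They recommended it to those who want an estimate even when the problem is infeasible. With two sets the limit yields a best approximation pair. With three or more, Baillon, Combettes and Cominetti \cite{BCC12} proved that no functional has the cycles as its minimisers for all choices of the sets. This leaves open how good an estimate the limit is. Moreover the limit depends on the order in which the sets are visited, so one may hope that a random order, or at least a well chosen one, gives a good estimate.

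We settle both points, with no regularity assumption on the sets. The table shows the worst possible value of $F/F_*$ at the limit (Theorem~\ref{th:main}). Its last column shows how small the parameter $\lambda$ of under-relaxed projections must be for this value to tend to $1$ as $N\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Order of the sets & Ratio without relaxation & Relaxation needed\\
\hline
arbitrary & $\csc^2(\pi/N)\sim N^2/\pi^2$ & $\lambda=o(N^{-1})$\\
random, then kept fixed & $\sim N^2/(4\pi^2)$ & $\lambda=o(N^{-3/4})$\\
best for the given sets & $\sim N^2/(4\pi^2)$ & $\lambda=o(N^{-3/4})$\\
\hline
\end{tabular}
\end{center}
In contrast, drawing a new order for every sweep keeps the mean ratio at most $36$. The main point is the last row, which requires a single family of sets that is bad for all orders at once. We obtain it from a description of the limit cycles that can occur simultaneously in the different orders (Section~\ref{sec:real}). In Section~\ref{sec:var} we show that no homogeneous functional does better than least squares, and we answer the first open question of \cite{BT15}.

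\subsection{Tuples and Orders}
Bold letters denote elements of $\H^N$, with $\|\bx\|^2=\sum_i\|x_i\|^2$. Real $N\times N$ matrices act on $\H^N$ in the natural way. We write $\bar x:=\frac1N\sum_ix_i$, and let $\Pi$ be the orthogonal projection given by $(\Pi\bx)_i=x_i-\bar x$. Its range is the space $\H^N_0$ of \emph{centred} tuples. With $\bC:=C_1\times\dots\times C_N$, we have
\begin{equation}\label{eq:Fstar}
 F_*=\inf_{\bc\in\bC}\,\inf_{x\in\H}\,\sum_{i=1}^N\|x-c_i\|^2=\inf_{\bc\in\bC}\|\Pi\bc\|^2.
\end{equation}

An \emph{order} is a permutation $\sigma$ of $\{1,\dots,N\}$ with a single orbit. It prescribes that $C_i$ is visited immediately after $C_{\sigma(i)}$. The \emph{natural order} is $\sigma(i)=i-1$, with indices modulo $N$. We denote the set of all $(N-1)!$ orders by $\Sigma_N$, and the mean over $\Sigma_N$ by $\E_\sigma$. The shift matrix $Z_\sigma$ is defined by $(Z_\sigma\bx)_i:=x_{\sigma(i)}$.

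\subsection{The Method of Cyclic Projections}
Fix a \emph{relaxation parameter} $\lambda\in{]0,1]}$ and set
$$P_i^\lambda:=(1-\lambda)I+\lambda P_i,\qquad t:=\frac{\lambda}{2-\lambda}\in[\lambda/2,\lambda].$$
The method applies the maps $P_i^\lambda$ periodically in the order $\sigma$. One period is a \emph{sweep}. A \emph{$(\sigma,\lambda)$-cycle} is a tuple $\bx$ with $x_i=P_i^\lambda x_{\sigma(i)}$ for all $i$. When $\lambda=1$ we speak of a \emph{$\sigma$-cycle}.

\begin{fact}[Cycles]\label{fact:cycles}
\leavevmode
\begin{enumerate}[(a)]
\item If a $(\sigma,\lambda)$-cycle exists then, from any starting point, the tuple of iterates in the $n$th sweep converges weakly to a $(\sigma,\lambda)$-cycle.
\item If $\dim\H<\infty$, and the sets are all compact or all affine, then a $(\sigma,\lambda)$-cycle exists.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), see \cite[Th.~5.22]{BC11}. For compact sets, (b) is Brouwer's theorem on the convex hull of their union. For affine sets, let $L:=\bigcap_i(C_i-C_i)$. A sweep maps $L^\perp$ into itself, and its linear part strictly shortens each nonzero vector of $L^\perp$. It is therefore a strict contraction of $L^\perp$.
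\end{proof}

Call $\bC$ \emph{admissible} if $F_*>0$ and there is a $(\sigma,\lambda)$-cycle for every $\sigma$. Let $\rho(\bC,\sigma,\lambda)$ be the supremum of $F(\bar x)/F_*$ over all $(\sigma,\lambda)$-cycles $\bx$. The guarantees for the \emph{worst}, the \emph{average} and the \emph{best} order are
\begin{gather*}
 W_N(\lambda):=\sup_{\bC}\max_\sigma\rho(\bC,\sigma,\lambda),\qquad
 A_N(\lambda):=\sup_{\bC}\E_\sigma\,\rho(\bC,\sigma,\lambda),\\
 B_N(\lambda):=\sup_{\bC}\min_\sigma\rho(\bC,\sigma,\lambda),
\end{gather*}
where $\bC$ ranges over the admissible families in all Hilbert spaces. Clearly $B_N\leq A_N\leq W_N$. Our lower bounds will hold for every cycle, and will not depend on using its barycentre as the estimate.

\subsection{The Cyclic Douglas--Rachford Method}
This method, introduced in \cite{BT14}, replaces $P_i$ by $T_{\sigma(i),i}$, where
$$T_{j,i}:=\tfrac12\bigl(I+(2P_i-I)(2P_j-I)\bigr).$$
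On $C_j$ the map $T_{j,i}$ agrees with $P_i$, so every $\sigma$-cycle is a possible limit. There is the following converse.

\begin{fact}[Borwein--Tam dichotomy]\label{fact:BT}
For each order $\sigma$, exactly one of the following holds.
\begin{enumerate}[(a)]
\item There is no $\sigma$-cycle, the Douglas--Rachford sweep has no fixed point, and the norms of the iterates tend to $+\infty$.
\item There is a $\sigma$-cycle, the Douglas--Rachford sweep has a fixed point, and the tuple of iterates in the $n$th sweep converges weakly to some $\bx$. The tuple $\bp:=(P_ix_i)_{i=1}^N$ is a $\sigma$-cycle.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Lem.~2.3, Lem.~2.4 and Th.~2.8]{BT15}. The last assertion is given there in the form $p_i-p_{\sigma(i)}=q_i-q_{\sigma(i)}=:d_i$, where $\bq$ is a $\sigma$-cycle. Thus $p_i=q_i+w$ for some $w$ independent of $i$. The numbers $\langle d_i,w\rangle$ are nonnegative and have sum zero, so they vanish. Hence $\langle d_i,c-p_i\rangle\geq0$ for all $c\in C_i$, which says that $p_i=P_ip_{\sigma(i)}$.
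\end{proof}

Consequently $W_N(1)$, $A_N(1)$ and $B_N(1)$ are also the guarantees for the cyclic Douglas--Rachford method.

\section{A Realisation Theorem}\label{sec:real}

Three lemmas reduce the study of cycles to a variational inequality in which the order enters only through the matrix
\begin{equation}\label{eq:S}
 S_\sigma:=\sum_{k=1}^{N-1}\Bigl(1-\frac{2k}{N}\Bigr)Z_\sigma^k.
\end{equation}
We drop the subscript when one order is in view. Put $\gamma:=\cot(\pi/N)$ and $s_m:=\frac1{N-1}\sum_{k=1}^{N-1}\cot^m(k\pi/N)$. The classical cotangent sums give
\begin{equation}\label{eq:sums}
 s_2=\frac{N-2}{3},\qquad s_4=\frac{(N-2)(N^2+3N-13)}{45},
\end{equation}
and $s_2^2\leq s_4$ by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:S}
The matrices \eqref{eq:S} have the following properties.
\begin{enumerate}[(a)]
\item $S^\top=-S$, $\;\Pi S=S\Pi=S$, and $(I+S)(I-Z)=2\Pi$.
\item $S$ has operator norm $\gamma$, $\;\tr(S^\top S)=(N-1)s_2$, and $\tr(S^4)=(N-1)s_4$.
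\item $\E_\sigma\|S_\sigma\bg\|^2=s_2\|\bg\|^2$ for every $\bg\in\H_0^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Replacing $k$ by $N-k$ transposes $Z^k$ and changes the sign of its coefficient. So $S$ is skew, and the coefficients have sum zero, which gives $\Pi S=S\Pi=S$. Telescoping gives
$$S(I-Z)=I+Z-\frac2N\sum_{k=0}^{N-1}Z^k=I+Z-2(I-\Pi),$$
and we add $I-Z$ to both sides.

(b) On centred vectors, $Z$ has the eigenvalues $e^{2\pi\mathrm ik/N}$, $1\leq k<N$. By (a), the corresponding eigenvalues of the normal matrix $S$ are $\mathrm i\cot(k\pi/N)$.

(c) The matrix $\E_\sigma S_\sigma^\top S_\sigma$ commutes with all permutation matrices and annihilates constant vectors. It is therefore a multiple of $\Pi$, and (b) identifies the multiple.
\end{proof}

\begin{definition}
Let $K\subseteq\H_0^N$ be nonempty, closed and convex. A tuple $\bv\in\H_0^N$ \emph{solves} $(K,\sigma)$ if
\begin{equation}\label{eq:VI}
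 (I+tS_\sigma)\bv\in K\qquad\text{and}\qquad\langle\bv,\bk\rangle\geq\|\bv\|^2\ \text{ for all }\bk\in K.
\end{equation}
\end{definition}

There is at most one solution. Indeed, given two solutions $\bv$ and $\bv'$, test each against the point of $K$ supplied by the other and add. The terms containing $S$ cancel, which leaves $\|\bv-\bv'\|^2\leq0$.

\begin{lemma}\label{lem:cycle}
Let $\bx$ be a $(\sigma,\lambda)$-cycle. Define its \emph{shadow} $\bp\in\bC$ and its \emph{step tuple} $\bv$ by
$$p_i:=P_ix_{\sigma(i)},\qquad v_i:=\frac{x_i-x_{\sigma(i)}}{2t}.$$
Then $\bar p=\bar x$, $\;\Pi\bp=(I+tS)\bv$, and $\bv$ solves $(\overline{\Pi\bC},\sigma)$. Moreover, $F(\bar x)\leq\|\Pi\bp\|^2$.
\end{lemma}
\begin{proof}
The tuple $\bv$ is centred, and $\Pi\bx=t(I+S)\bv$ by Lemma~\ref{lem:S}(a). Since $\bx-Z\bx=\lambda(\bp-Z\bx)$,
$$\bp=\bx+\frac{1-\lambda}{\lambda}(\bx-Z\bx)=\bx+(1-t)\bv.$$
This proves both identities. Each $v_i$ is a positive multiple of $p_i-x_{\sigma(i)}$, so $\langle v_i,c_i-p_i\rangle\geq0$ for all $c_i\in C_i$. Summing over $i$ gives
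$$\langle\bv,\Pi\bc\rangle\geq\langle\bv,\Pi\bp\rangle=\|\bv\|^2\quad\text{for all }\bc\in\bC.$$
Finally, $F(\bar x)\leq\sum_i\|\bar p-p_i\|^2=\|\Pi\bp\|^2$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\bv$ solve $(K,\sigma)$, let $\bq:=(I+tS)\bv$, and let $\bg$ be the point of least norm in $K$. Then $\|\bv\|\leq\|\bg\|$, and
\begin{align}
 \|\bq\|^2&\leq(1+t^2\gamma^2)\|\bg\|^2,\label{eq:up1}\\
 \|\bq\|^2&\leq\|\bg\|^2+t^2\Bigl(\|S\bg\|+\gamma\min\bigl\{\tfrac12\|\bg\|,\,t\|S\bg\|\bigr\}\Bigr)^2.\label{eq:up2}
\end{align}
\end{lemma}
\begin{proof}
From $\|\bv\|^2\leq\langle\bv,\bg\rangle$ we get $\|\bv\|\leq\|\bg\|$. As $S$ is skew,
\begin{equation}\label{eq:pyth}
 \|\bq\|^2=\|\bv\|^2+t^2\|S\bv\|^2\leq\|\bg\|^2+t^2\|S\bv\|^2,
\end{equation}
which gives \eqref{eq:up1}. For \eqref{eq:up2} we may assume $\|\bg\|=1$. Write $\bv=a\bg+\bw$ with $\bw\perp\bg$. The inequality $\|\bv\|^2\leq\langle\bv,\bg\rangle$ reads $\|\bw\|^2\leq a(1-a)$. Thus $0\leq a\leq1$ and $\|\bw\|\leq\frac12$. Since $\bq\in K$ and $\bg$ has least norm,
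$$1\leq\langle\bg,\bq\rangle=a-t\langle S\bg,\bw\rangle.$$
Hence $\|\bw\|^2\leq1-a\leq t\|S\bg\|\,\|\bw\|$, so that $\|\bw\|\leq t\|S\bg\|$ as well. Now insert $\|S\bv\|\leq\|S\bg\|+\gamma\|\bw\|$ into \eqref{eq:pyth}.
\end{proof}

The set $\overline{\Pi\bC}$ in Lemma~\ref{lem:cycle} comes from a Cartesian product, which looks like a strong restriction. The next theorem shows that, up to an arbitrarily small error, it is no restriction. The sets constructed do not depend on the order.

\begin{theorem}[Realisation]\label{th:real}
Let $\G$ be a Euclidean space, and let $K\subseteq\G_0^N$ be a nonempty compact convex set or an affine subspace. For $\eps\in{]0,1]}$ define subsets of $\H:=\G\times\G^N$ by
\begin{equation}\label{eq:lift}
 C_i^\eps:=\{(k_i,\bk/\eps):\bk\in K\},\qquad i=1,\dots,N,
\end{equation}
and let $F^\eps$ be the associated function \eqref{eq:F}. Then $F_*^\eps\leq d(0,K)^2$, and these sets have $(\sigma,\lambda)$-cycles for every $\sigma$.

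Suppose that $\bv$ solves $(K,\sigma)$, put $\bq:=(I+tS_\sigma)\bv$, and let $D\geq0$. For every $(\sigma,\lambda)$-cycle $\bx$ of the sets \eqref{eq:lift}:
\begin{enumerate}[(a)]
\item the step tuple of $\bx$ is $(\bv,0)+O(\sqrt\eps)$;
\item $F^\eps(z)^{1/2}\geq\|\bq\|-O(\sqrt\eps)$ whenever $\|z-\bar x\|\leq D$.
\end{enumerate}
The implied constants depend only on $N$, $d(0,K)$ and $D$.
\end{theorem}
\begin{proof}
We split each element of $\H^N$ into a tuple of points of $\G$ and a tuple of points of $\G^N$. For $\bk\in K$, the tuple with entries $(k_i,\bk/\eps)$ lies in $\bC^\eps$, and its second part is constant. Therefore
\begin{equation}\label{eq:contain}
 K\times\{0\}\subseteq\Pi\bC^\eps,
\end{equation}
and $F_*^\eps\leq d(0,K)^2$ by \eqref{eq:Fstar}. Cycles exist by Fact~\ref{fact:cycles}(b).

(a) Let $\bp$ be the shadow of $\bx$, and $(\bv',\bv'')$ its step tuple. Write $p_i=(k_i^{(i)},\bk^{(i)}/\eps)$ with $\bk^{(i)}\in K$, and set $\bk^*:=\frac1N\sum_i\bk^{(i)}\in K$. Lemma~\ref{lem:cycle} and \eqref{eq:up1} show that $\|\Pi\bp\|=O(1)$. Looking at second parts, we deduce that $\bk^{(i)}=\bk^*+O(\eps)$ for all $i$. So the first part of $\bp$ is $\bk^*+O(\eps)$. Since $\bk^*$ is centred, the same is true of $\Pi\bp$. That is,
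\begin{equation}\label{eq:kstar}
 (I+tS)\bv'=\bk^*+O(\eps).
\end{equation}
Test the inequality \eqref{eq:VI} for $(\bv',\bv'')$ against $(\bq,0)$, as \eqref{eq:contain} permits, and the inequality for $\bv$ against $\bk^*$. Since $\|\bv\|\leq d(0,K)$, this gives
\begin{align*}
 \langle\bv',(I+tS)\bv\rangle&\geq\|\bv'\|^2+\|\bv''\|^2,\\
 \langle\bv,(I+tS)\bv'\rangle&\geq\|\bv\|^2-O(\eps).
\end{align*}
Adding, we find $\|\bv'-\bv\|^2+\|\bv''\|^2=O(\eps)$.

(b) By (a) and \eqref{eq:kstar}, $\bk^*=\bq+O(\sqrt\eps)$. Write $z=(z',z'')$. The second component of $\bar x=\bar p$ is $\bk^*/\eps$, so $\eps z''=\bq+O(\sqrt\eps)$. Fix $i$, and let $(k_i,\bk/\eps)$ be the point of $C_i^\eps$ nearest to $z$. Since $d(z,C_i^\eps)\leq\|z-p_i\|=O(1)$, we have $\bk=\eps z''+O(\eps)=\bq+O(\sqrt\eps)$. Hence
$$d(z,C_i^\eps)\geq\|z'-k_i\|\geq\|z'-q_i\|-O(\sqrt\eps).$$
As $\bq$ is centred, $\sum_i\|z'-q_i\|^2\geq\|\bq\|^2$, and (b) follows.
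\end{proof}

Thus the cycles of different orders are tied together by one inequality for each ordered pair of orders, and by nothing else.

\begin{corollary}[Simultaneous cycles]\label{cor:simul}
Let $\bv_\sigma\in\G_0^N$ be given for each $\sigma\in\Sigma_N$. The following are equivalent.
\begin{enumerate}[(a)]
\item For each $\eta>0$ there are $N$ closed convex sets, in a Hilbert space containing $\G$, which have for every $\sigma$ a $(\sigma,\lambda)$-cycle with step tuple within $\eta$ of $\bv_\sigma$.
\item For all $\sigma,\tau\in\Sigma_N$,
\begin{equation}\label{eq:slack}
 \Delta(\sigma,\tau):=\langle\bv_\sigma,(I+tS_\tau)\bv_\tau\rangle-\|\bv_\sigma\|^2\geq0.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
Step tuples satisfy \eqref{eq:slack} by Lemma~\ref{lem:cycle}, so (a) implies (b) on letting $\eta\to0$. If (b) holds, let $K$ be the convex hull of the tuples $(I+tS_\tau)\bv_\tau$. Then $\bv_\sigma$ solves $(K,\sigma)$ for each $\sigma$, and Theorem~\ref{th:real}(a) applies.
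\end{proof}

\begin{remark}[Origins of the method]
Cycles were studied through the shift on $\H^N$ by Bauschke, Borwein and Lewis \cite{BBL97}, where the uniqueness of the steps can also be found. The inversion of $I-Z$ by means of a skew operator, and a strongly monotone inclusion for the difference vectors, appear in the work of Alwadani, Bauschke, Revalski and Wang \cite{ABRW21}. For $\lambda=1$, Lemmas~\ref{lem:S}(a) and~\ref{lem:cycle} are a version of their description. The sets \eqref{eq:lift} are long and nearly parallel. Sun and Ye \cite{SY21} used nearly parallel hyperplanes to exhibit a gap of order $N^2$ between the \emph{speeds} of cyclic and randomised methods on consistent linear systems.\qede
\end{remark}

\section{The Least Squares Ratios}\label{sec:ratio}

We need two examples of sets $K$. For these we identify $N$-tuples of points of $\R^N$ with $N\times N$ matrices, the points being the rows. The centred tuples are then the matrices with $\Pi X=X$, and $S_\sigma$ acts by left multiplication. We scale the norm of $\R^N$ so that
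$$\langle X,Y\rangle=\frac{\tr(X^\top Y)}{N-1},$$
and in this section $\|X\|$ is the associated norm. Symmetric matrices are orthogonal to skew ones, and Lemma~\ref{lem:S} gives
\begin{equation}\label{eq:norms}
 \|\Pi\|=1,\qquad\|S_\sigma\|^2=-\langle\Pi,S_\sigma^2\rangle=s_2,\qquad\|S_\sigma^2\|^2=s_4.
\end{equation}
Given $\bv_\sigma$, we write $\bq_\sigma:=(I+tS_\sigma)\bv_\sigma$.

\begin{lemma}\label{lem:affine}
Let $\G:=\R^N\times\R^N$ and $b\in[0,1]$. There is an affine subspace $K\subseteq\G_0^N$, not containing $0$, such that each $(K,\sigma)$ has a solution $\bv_\sigma$ with
$$\frac{\|\bq_\sigma\|^2}{d(0,K)^2}\geq1+\frac{(1-b)(t^2s_2+bt^4s_4)}{(1+bt^2s_2)^2}.$$
\end{lemma}
\begin{proof}
Put $\alpha:=\sqrt{1-b}$, $\beta:=\sqrt b$, $V:=1+bt^2s_2$, and
$$K:=\bigl\{(X,Y)\in\G_0^N:Y=Y^\top,\ \alpha\langle\Pi,X\rangle+\beta\langle\Pi,Y\rangle=V\bigr\}.$$
Since $V(\alpha\Pi,\beta\Pi)\in K$, we have $d(0,K)\leq V$. Take
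$$\bv_\sigma:=\bigl(\alpha\Pi,\ \beta(\Pi-tS_\sigma)\bigr),\quad\text{so that}\quad\bq_\sigma=\bigl(\alpha(\Pi+tS_\sigma),\ \beta(\Pi-t^2S_\sigma^2)\bigr).$$
By \eqref{eq:norms}, $\bq_\sigma\in K$ and $\|\bv_\sigma\|^2=V$. As $S_\sigma$ is orthogonal to every symmetric $Y$, we have $\langle\bv_\sigma,\bk\rangle=V$ for all $\bk\in K$. So $\bv_\sigma$ solves $(K,\sigma)$. Finally, $\|\bq_\sigma\|^2=1+(1+b)t^2s_2+bt^4s_4$, whence
$$\|\bq_\sigma\|^2-V^2=(1-b)t^2s_2+bt^4(s_4-bs_2^2)\geq(1-b)(t^2s_2+bt^4s_4).$$
Division by $V^2$ gives the claim.
\end{proof}

To attain \eqref{eq:up2} asymptotically, half of $\|\bv_\sigma\|^2$ should lie in the slowest Fourier mode of $\sigma$. That mode by itself violates \eqref{eq:slack}. In the second example a small extra component repairs the violation for all pairs of orders.

\begin{lemma}\label{lem:polytope}
Let $\G:=\R^2\times\R^N\times\R^N$, and suppose $t\sqrt{s_2}>1$. There is a polytope $K\subseteq\G_0^N$, not containing $0$, such that each $(K,\sigma)$ has a solution $\bv_\sigma$ with
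$$\frac{\|\bq_\sigma\|^2}{d(0,K)^2}\geq\frac{1+t^2\gamma^2}{4}\Bigl(1+\frac{7}{t\sqrt{s_2}-1}\Bigr)^{-2}.$$
\end{lemma}
\begin{proof}
Let $\bu\in(\R^2)^N_0$ list the vertices of a regular $N$-gon, scaled so that $\|\bu\|=1$. Define
$$M_\sigma:=\frac{\sqrt{2(N-1)}}{N}\sum_{k=0}^{N-1}\cos\Bigl(\frac{2\pi k}{N}\Bigr)Z_\sigma^k.$$
This is $\sqrt{(N-1)/2}$ times the spectral projection of $Z_\sigma$ for the two eigenvalues $e^{\pm2\pi\mathrm i/N}$. Hence $M_\sigma$ is centred and symmetric, $S_\sigma M_\sigma$ is skew, $\|M_\sigma\|=1$, and $\|S_\sigma M_\sigma\|=\gamma$.

The diagonal of $M_\sigma$ does not depend on $\sigma$. If $j=\sigma^k(i)$ with $1\leq k<N$, then $(S_\sigma)_{ij}=1-2k/N$. So the other entries are
$$(M_\sigma)_{ij}=-\frac{\sqrt{2(N-1)}}{N}\cos\bigl(\pi(S_\sigma)_{ij}\bigr).$$
Since the cosine is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
 \|M_\sigma-M_\tau\|^2\leq\frac{2\pi^2}{N}\|S_\sigma-S_\tau\|^2\quad\text{for all }\sigma,\tau\in\Sigma_N.
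\end{equation}

Put $\mu:=s_2^{-1/2}<t$, and define $\delta>0$ by
$$\delta^2:=\frac{2\pi^2}{N\mu(t-\mu)}=\frac{2\pi^2s_2}{N(t\sqrt{s_2}-1)}\leq\frac{7}{t\sqrt{s_2}-1}.$$
Take
$$\bv_\sigma:=\bigl(\bu,\ M_\sigma,\ \delta(\Pi-\mu S_\sigma)\bigr),\quad\text{so that}\quad\|\bv_\sigma\|^2=V:=2(1+\delta^2).$$
We compute the contribution of each component to $\Delta(\sigma,\tau)$ in \eqref{eq:slack}. The first contributes $t\langle\bu,S_\tau\bu\rangle=0$. The second contributes
$$\langle M_\sigma,M_\tau+tS_\tau M_\tau\rangle-1=\langle M_\sigma,M_\tau\rangle-1=-\tfrac12\|M_\sigma-M_\tau\|^2.$$
By \eqref{eq:norms}, the third contributes $\delta^2$ times
\begin{multline*}
 \bigl\langle\Pi-\mu S_\sigma,\ \Pi+(t-\mu)S_\tau-t\mu S_\tau^2\bigr\rangle-(1+\mu^2s_2)\\
 =\mu(t-\mu)\bigl(s_2-\langle S_\sigma,S_\tau\rangle\bigr)=\tfrac12\mu(t-\mu)\|S_\sigma-S_\tau\|^2.
\end{multline*}
Together with \eqref{eq:lip}, this gives
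$$\Delta(\sigma,\tau)=\frac{\pi^2}{N}\|S_\sigma-S_\tau\|^2-\frac12\|M_\sigma-M_\tau\|^2\geq0.$$

The tuple $\bk_0:=(V\bu,0,0)$ satisfies $\langle\bv_\sigma,\bk_0\rangle=V$ for all $\sigma$. Let $K$ be the convex hull of $\bk_0$ and all the $\bq_\tau$. Then $\langle\bv_\sigma,\cdot\rangle\geq V$ on $K$, so $0\notin K$ and $\bv_\sigma$ solves $(K,\sigma)$. Moreover $d(0,K)\leq\|\bk_0\|=V$, while the second component of $\bq_\sigma$ already has squared norm $1+t^2\gamma^2$.
\end{proof}

We can now prove the main result. The symbol $\asymp$ means that the ratio of the two sides lies between positive absolute constants.

\begin{theorem}[Worst, average and best order]\label{th:main}
Let $N\geq3$, $\lambda\in{]0,1]}$ and $t=\lambda/(2-\lambda)$.
\begin{enumerate}[(a)]
\item $W_N(\lambda)=1+t^2\cot^2(\pi/N)$. The value is approached by lines in a plane.
\item Uniformly in $N$ and $\lambda$,
$$A_N(\lambda)-1\ \asymp\ B_N(\lambda)-1\ \asymp\
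\begin{cases}
 \lambda^2N,&0<\lambda\leq N^{-1},\\
 \lambda^4N^3,&N^{-1}\leq\lambda\leq N^{-1/2},\\
 \lambda^2N^2,&N^{-1/2}\leq\lambda\leq1.
\end{cases}$$
The lower bounds hold already for affine subspaces.
\item As $\lambda\sqrt N\to\infty$,
$$\frac{A_N(\lambda)}{W_N(\lambda)}\to\frac14\qquad\text{and}\qquad\frac{B_N(\lambda)}{W_N(\lambda)}\to\frac14.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bC$ be admissible. The point $\bg$ of least norm in $\overline{\Pi\bC}$ does not depend on $\sigma$, and $\|\bg\|^2=F_*$ by \eqref{eq:Fstar}. Lemma~\ref{lem:cycle} and \eqref{eq:up1} give $W_N(\lambda)\leq1+t^2\gamma^2$. Averaging \eqref{eq:up2}, with Minkowski's inequality and Lemma~\ref{lem:S}(c), gives
\begin{equation}\label{eq:Aup}
 B_N(\lambda)\leq A_N(\lambda)\leq1+t^2\Bigl(\sqrt{s_2}+\gamma\min\bigl\{\tfrac12,\,t\sqrt{s_2}\bigr\}\Bigr)^2.
\end{equation}

For the lower bounds, let $K$ be as in Theorem~\ref{th:real} with $0\notin K$, and let $\bv_\sigma$ solve $(K,\sigma)$. Then $\bv_\sigma\neq0$. By Lemma~\ref{lem:upper}, $F_*^\eps$ is at least the squared norm of any step tuple. So Theorem~\ref{th:real}(a) shows that $\bC^\eps$ is admissible for small $\eps$, and Theorem~\ref{th:real}(b) gives
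\begin{equation}\label{eq:transfer}
 \liminf_{\eps\to0}\rho(\bC^\eps,\sigma,\lambda)\geq\frac{\|\bq_\sigma\|^2}{d(0,K)^2}.
\end{equation}
There are finitely many orders, so a lower bound for the right side that holds for all $\sigma$ is a lower bound for $B_N(\lambda)$.

(a) Fix $\sigma$ and take $\G:=\R$. Choose a centred unit vector $\bg$ with $\|S_\sigma\bg\|=\gamma$, and let $K:=\bg+\R S_\sigma\bg$. Then $d(0,K)=1$, the tuple $\bg$ solves $(K,\sigma)$, and the right side of \eqref{eq:transfer} is $1+t^2\gamma^2$. The sets \eqref{eq:lift} are lines in the plane $\R\times\eps^{-1}K$.

(b) Lemma~\ref{lem:affine} with $b:=\min\{\frac12,(t^2s_2)^{-1}\}$ gives
$$B_N(\lambda)-1\geq\frac18\Bigl(t^2s_2+\min\Bigl\{\frac{t^4s_4}{2},\frac{t^2s_4}{s_2}\Bigr\}\Bigr).$$
Now $t\asymp\lambda$, $\gamma\asymp s_2\asymp N$ and $s_4\asymp N^3$. So this bound, and the bound for $A_N(\lambda)-1$ in \eqref{eq:Aup}, are both of the size $\lambda^2N+\min\{\lambda^4N^3,\lambda^2N^2\}$.

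(c) If $\lambda\sqrt N\to\infty$, then $t\sqrt{s_2}\to\infty$, $t\gamma\to\infty$ and $\sqrt{s_2}/\gamma\to0$. Hence \eqref{eq:Aup} gives $\limsup A_N/W_N\leq\frac14$, and Lemma~\ref{lem:polytope} gives $\liminf B_N/W_N\geq\frac14$.
\end{proof}

For $\lambda=1$ we obtain the following statement. The terms $o(1)$ depend only on $N$.

\begin{corollary}[Cyclic Douglas--Rachford limits]\label{cor:DR}
Let $\bx$ denote a limit of the cyclic Douglas--Rachford method, and put $p_i:=P_ix_i$.
\begin{enumerate}[(a)]
\item For any sets, order and starting point for which the limit exists,
$$F(\bar p)\leq\sum_{i=1}^N\|p_i-\bar p\|^2\leq\csc^2(\pi/N)\,F_*.$$
\item If the limit exists in every order, then $\E_\sigma F(\bar p)\leq(1+o(1))\frac{N^2}{4\pi^2}F_*$.
\item There are $N$ polytopes in a space of dimension $2(N+1)^2$, with $F_*>0$, such that for every order and every starting point
$$F(z)\geq(1-o(1))\frac{N^2}{4\pi^2}F_*$$
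at each $z\in\{x_1,\dots,x_N\}\cup\operatorname{conv}\{p_1,\dots,p_N\}$. The same holds for $N$ affine subspaces, with $60$ in place of $4\pi^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Fact~\ref{fact:BT}, $\bp$ is a $\sigma$-cycle. So (a) follows from Lemma~\ref{lem:cycle} and \eqref{eq:up1}. Part (b) follows from \eqref{eq:Aup}, or from (a) if $F_*=0$.

For (c), apply Theorem~\ref{th:real} to the set $K$ of Lemma~\ref{lem:polytope}, with $\eps$ small and $D:=2\csc(\pi/N)\,d(0,K)$. By \eqref{eq:up1}, both $\|\Pi\bp\|$ and $\|\bq_\sigma\|$ are at most $D/2$. This covers the convex hull of the $p_i$. As for $x_i$, either $F(x_i)\geq\|\bq_\sigma\|^2$ and there is nothing to prove, or $\|x_i-p_i\|\leq F(x_i)^{1/2}\leq D/2$ and so $\|x_i-\bar p\|\leq D$. In the affine case use Lemma~\ref{lem:affine} with $b=1/s_2$, noting that $s_4/(4s_2)\sim N^2/60$ by \eqref{eq:sums}.
\end{proof}

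\begin{remark}[The shape of the bad cycles]
Take $\lambda=1$ in Lemma~\ref{lem:polytope}. The rows of $(I+S_\sigma)M_\sigma$ are the vertices of a regular $N$-gon, and so are the entries of $\bk_0$. After rescaling, the sets \eqref{eq:lift} therefore each contain one vertex of a regular $N$-gon of radius $1$. Yet each cycle, in each order, projects orthogonally onto an almost regular $N$-gon of radius $(1+o(1))N/(2\pi)$. So the same sets are equally bad if tuples are measured by their diameter, or by the shortest closed path through them.\qede
\end{remark}

\begin{remark}[Under-relaxation]
Censor, Eggermont and Gordon \cite{CEG83} proved that, for a fixed linear system, the cycles approach a least squares solution as $\lambda\to0$. For general convex sets see \cite{BCC14,CRW19} and the survey \cite{CZ18}. Theorem~\ref{th:main} says how small $\lambda=\lambda_N$ must be, uniformly in the sets:
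\begin{align*}
 W_N(\lambda_N)\to1&\iff N\lambda_N\to0,\\
 A_N(\lambda_N)\to1\iff B_N(\lambda_N)\to1&\iff N^{3/4}\lambda_N\to0.
\end{align*}

Since $P_i^\lambda$ is a gradient step for $\frac12d(\cdot,C_i)^2$, a random fixed order is an instance of the shuffle-once gradient method. The closest upper bound known to us is that of Mishchenko, Khaled and Richt\'arik \cite[Th.~3]{MKR20}. When $F_*$ is attained and $\lambda\leq1/(\sqrt2N)$, it gives the limiting mean ratio $1+\lambda^2N/2$ for the average of the sweep endpoints. This corresponds to the first regime in Theorem~\ref{th:main}(b). The other two regimes show that no bound $1+O(\lambda^2N)$ holds once $\lambda N\to\infty$, even in the best order. Lower bounds valid for arbitrary permutations are given in \cite{CLY23}. They concern the error after finitely many sweeps, with an order that may change between sweeps, rather than the limit.\qede
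\end{remark}

The loss is caused by keeping the order fixed, as we now show for comparison. The exchange argument in the proof is the stability technique of \cite{NJN19,SKM21}.

\begin{proposition}[A new order for each sweep]\label{prop:reshuffle}
Let $i_1,i_2,\dots$ be a concatenation of independent, uniformly random arrangements of $1,\dots,N$. For $y_0\in\H$, put $y_k:=P_{i_k}^\lambda y_{k-1}$. Then
$$\limsup_{n\to\infty}\frac1{nN}\sum_{k=0}^{nN-1}\E F(y_k)\leq(1+t)^2(1+2\lambda)^2F_*\leq36F_*.$$
\end{proposition}
\begin{proof}
Let $r_k:=d(y_{k-1},C_{i_k})$ and $z\in\H$. The variational inequality for $P_{i_k}$, tested at $P_{i_k}z$, and the identity $1+t=2/(2-\lambda)$ give
\begin{align*}
 \|y_k-z\|^2-\|y_{k-1}-z\|^2&\leq-\lambda(2-\lambda)r_k^2+2\lambda r_k\,d(z,C_{i_k})\\
 &\leq\tfrac12\lambda(2-\lambda)\bigl((1+t)^2d(z,C_{i_k})^2-r_k^2\bigr).
\end{align*}
Summing, and then taking the infimum over $z$, we obtain
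\begin{equation}\label{eq:steps}
 \limsup_{n\to\infty}\frac1n\sum_{k=1}^{nN}\E r_k^2\leq(1+t)^2F_*.
\end{equation}

Condition on the start of one sweep, number its steps $1,\dots,N$, and let $a_k:=(\E r_k^2)^{1/2}$. If $j\geq k$, then $d(y_{k-1},C_{i_j})$ has the same law as $r_k$. If $j<k$, exchange $i_j$ with $i_k$, and mark the resulting quantities with primes. The exchange preserves the law of the sweep. Since each $P_i^\lambda$ is nonexpansive,
$$d(y_{k-1},C_{i_j})\leq r_k'+\|y_{k-1}-y_{k-1}'\|\leq r_k'+\|y_j-y_j'\|\leq r_k'+\lambda(r_j+r_j').$$
In both cases $\E\,d(y_{k-1},C_{i_j})^2\leq(a_k+2\lambda a_j)^2$. Therefore
$$\frac1N\sum_{k=1}^N\E F(y_{k-1})\leq\frac1N\sum_{j,k=1}^N(a_k+2\lambda a_j)^2\leq(1+2\lambda)^2\sum_{k=1}^Na_k^2.$$
Average over the sweeps and use \eqref{eq:steps}.
\end{proof}

\section{Variational Characterisations}\label{sec:var}

From here on $\lambda=1$. Lemma~\ref{lem:cycle} and \eqref{eq:up1} give an approximate variational principle: every cycle minimises $\|\Pi\,\cdot\,\|^2$ over $\bC$ to within the factor $\csc^2(\pi/N)$. No other homogeneous functional has a better factor, even one adapted to the order. This is a quantitative counterpart of \cite[Th.~2.3]{BCC12}.

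\begin{theorem}[Least squares is the best principle]\label{th:principle}
Suppose $\dim\H\geq2$. Let $\Phi:\H^N\to[0,+\infty[$ be positively homogeneous of degree two, and positive on nonconstant tuples. Suppose that $\Phi(\bq)\leq\kappa\inf_{\bC}\Phi$ whenever $\bq$ is a cycle, in the natural order, of $N$ lines $C_1,\dots,C_N$. Then $\kappa\geq\csc^2(\pi/N)$.
\end{theorem}
\begin{proof}
Identify a plane in $\H$ with $\mathbb C$, and let $\omega:=e^{2\pi\mathrm i/N}$. For $z\neq0$ put $q_j:=z\omega^j$ and $\varphi(z):=\Phi(\bq)>0$. Let $C_j$ be the line through $q_j$ perpendicular to $q_j-q_{j-1}$, so that $\bq$ is a cycle. Since $|q_j|=|q_{j-1}|$, the line $C_j$ contains
$$\tfrac12(q_j-q_{j-1})=\zeta z\omega^j,\quad\text{where}\quad\zeta:=\sin(\pi/N)\,e^{\mathrm i(\pi/2-\pi/N)}.$$
Hence $\varphi(z)\leq\kappa\varphi(\zeta z)$. As $\zeta^{4N}=\sin^{4N}(\pi/N)$, applying this $4N$ times gives $\varphi(1)\leq(\kappa\sin^2(\pi/N))^{4N}\varphi(1)$.
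\end{proof}

With two sets, the Douglas--Rachford sweep has a fixed point exactly when $\|c_1-c_2\|$ attains its infimum on $C_1\times C_2$. Borwein and Tam \cite[Sec.~4]{BT15} asked whether, with three sets, one can rule out a variational characterisation of the \emph{existence} of fixed points. The argument of \cite{BCC12} does not decide this, since cycles exist for all the families used there. The next theorem rules it out, with no assumption on the functional.

\begin{theorem}[Existence is not variational]\label{th:existence}
Suppose $\dim\H\geq2$ and $N\geq3$, and use the natural order. There is no function $\Phi:\H^N\to[-\infty,+\infty]$ such that, for all nonempty closed convex sets $C_1,\dots,C_N$, the Douglas--Rachford sweep has a fixed point if and only if $\Phi$ attains its infimum on $\bC$.
\end{theorem}
\begin{proof}
Suppose $\Phi$ exists. By Fact~\ref{fact:BT}, it attains its infimum on $\bC$ exactly when there is a cycle. We work in a plane $\R^2\subseteq\H$. For a word $w\in\{0,1\}^N$, the vertical lines $\{w_i\}\times\R$ have a cycle. So $\Phi$ has a minimum value $\varphi(w)$ on their product.

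We claim that if $w_{j-1}=w_j$, and $w'$ is obtained from $w$ by changing the $j$th letter, then
\begin{equation}\label{eq:flip}
 \varphi(w)<\varphi(w').
\end{equation}
We treat the case $w_{j-1}=w_j=0$, the other being its mirror image. Take $C_j:=[0,1]\times\R$, and $C_i:=\{w_i\}\times\R$ for $i\neq j$. The points $(w_i,0)$ form a cycle, so $\Phi$ has minimisers on $\bC$. Let $\bc$ be any of them, and write $c_j=(a,b)$. Suppose $a>0$, and replace $C_j$ by its closed convex subset
$$C_j':=\{(s,y):0<s\leq1,\ y\geq b+1/s-1/a\}.$$
The smaller product contains $\bc$, so $\Phi$ attains its infimum there, and the new family has a cycle $\bq$. Projection onto a vertical line preserves the second coordinate, so $q_j,q_{j+1},\dots,q_{j-1}$ all have the same height. Thus $q_j-q_{j-1}=(s_0,0)$ for some $s_0>0$. Since $q_j$ is the projection of $q_{j-1}$ onto $C_j'$, we get $C_j'\subseteq\{(s,y):s\geq s_0\}$, which is false.

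Hence every minimiser has $a=0$. The minimum of $\Phi$ on $\bC$ is therefore $\varphi(w)$. The value $\varphi(w')$ is attained at a point of $\bC$ that is not a minimiser, and \eqref{eq:flip} follows.

Let $e_j$ be the word whose only $1$ is in position $j$. As $N\geq3$, its letters in positions $j-2$ and $j-1$ are both $0$. Two applications of \eqref{eq:flip} give
$$\varphi(e_j)<\varphi(e_{j-1}+e_j)<\varphi(e_{j-1}).$$
This cannot hold for all $j$ modulo $N$.
\end{proof}

For three or more sets, the alternative that occurs in Fact~\ref{fact:BT} can even be prescribed separately for each order.

\begin{theorem}[Arbitrary patterns of convergence]\label{th:pattern}
For every subset $\mathcal O\subseteq\Sigma_N$ there are nonempty closed convex sets $C_1,\dots,C_N\subseteq\R^{N+1}$ on which the cyclic Douglas--Rachford method converges in each order $\sigma\in\mathcal O$, and tends to infinity in norm in each other order.
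\end{theorem}
\begin{proof}
Give $\R^N$ its standard norm, and let $U_i$ be the closed ball of radius $\frac13$ about the unit vector $e_i$. These disjoint balls have a $\sigma$-cycle $\bq^\sigma$. It is unique, because its steps are unique and the step into a ball determines the point of arrival. We have $q_i^\sigma=(1-a_i)e_i+a_iq_{\sigma(i)}^\sigma$, where $a_i:=1/(3\|q_{\sigma(i)}^\sigma-e_i\|)$ lies in ${]0,\frac13[}$. Substituting once around the cycle gives
$$\Bigl(1-\prod_{i=1}^Na_i\Bigr)q_1^\sigma=\sum_{k=0}^{N-1}\Bigl(\prod_{l=0}^{k-1}a_{\sigma^l(1)}\Bigr)\bigl(1-a_{\sigma^k(1)}\bigr)e_{\sigma^k(1)}.$$
The coefficients on the right decrease strictly with $k$. So $\sigma$ can be read off by sorting the coordinates of $q_1^\sigma$, and the $q_1^\sigma$ are distinct boundary points of $U_1$.

With the convention $1/0=+\infty$, define on $U_1$ the lower semicontinuous convex function
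$$f(x):=\sum_{\sigma\notin\mathcal O}\frac1{\langle q_1^\sigma-e_1,\ q_1^\sigma-x\rangle}.$$
Its domain is $U_1\setminus\{q_1^\sigma:\sigma\notin\mathcal O\}$. Let $C_1$ be its epigraph, and let $C_i:=U_i\times\R$ for $i\geq2$. If $\sigma\in\mathcal O$, then the points $(q_i^\sigma,f(q_1^\sigma))$ form a $\sigma$-cycle. Conversely, all points of a $\sigma$-cycle of these sets have the same last coordinate, because $P_2,\dots,P_N$ preserve it. Its steps are thus horizontal. Since the domain of $f$ is dense in $U_1$, dropping the last coordinate gives a $\sigma$-cycle of the balls. Hence $f(q_1^\sigma)<+\infty$, that is, $\sigma\in\mathcal O$. Now apply Fact~\ref{fact:BT}.
\end{proof}

\section{Final Remarks}

On an inconsistent problem, the cyclic Douglas--Rachford method solves the least squares problem to within the factor $\csc^2(\pi/N)$ whenever it converges. This is $4/3$ for three sets and $2$ for four, so with few sets its limit is a reliable estimate. With many sets the guarantee grows quadratically, and neither another homogeneous functional nor another fixed order can prevent this. Methods that store more vectors behave differently: for graph splitting schemes, an exact least squares description of the minimal displacement vector is given in \cite{CLT26}.

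Our examples for all orders have dimension of order $N^2$ and are badly conditioned. We leave three questions unanswered.
\begin{enumerate}
\item For affine subspaces in the best order, Corollary~\ref{cor:DR} places the coefficient of $N^2$ between $1/60$ and $1/(4\pi^2)$. What is its value?
\item How does the ratio for the best order grow for hyperplanes, or in a space of fixed dimension?
\item How many different orders must a periodic schedule contain before its ratio is bounded independently of $N$, as in Proposition~\ref{prop:reshuffle}?
\end{enumerate}

\end{document}
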